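\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf Absolute Price Scales and Attainability}

\vspace{5pt}

{\Large \bf of Market Equilibria with Local Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}\hrule\vspace{10pt}

{\bf Abstract:} In Konnov's market model with local capacity bounds an equilibrium always exists, but feasible transactions need not lead to it. We determine the regular price mappings for which an equilibrium is attainable regardless of the number of agents, their bounds and the initial state. This happens if and only if the price of each commodity has an increasing recalibration, common to all agents, that turns every price mapping into a gradient. If such scales exist, a bilateral exchange process approaches equilibria without knowing them. Otherwise some finite market with Lipschitz bounds has states from which every feasible trajectory stays away from all equilibria, even when prices are strongly monotone. No fixed number of agents suffices to force this condition.

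\vspace{10pt}\hrule\vspace{10pt}

{\em MS Classification:} 91B50, 91B55, 49J40, 65K10

\section{Introduction}

Quasi-variational inequalities (QVIs) describe equilibria of systems whose feasible set moves with the state; see \cite{CP82,Har91}. Konnov \cite{Kon20} used them to model a market in which the agents know only the transactions that are feasible near the current state. Since this local set contains the current state, an equilibrium exists for any continuous price mapping. However, the market can move only within its local sets, so it may be unable to get to an equilibrium.

A feasible convergent process is given in \cite[Section 6]{Kon20} for prices that form the gradient of a convex function. The related bilateral exchange method of \cite{Kon16} and the descent methods of \cite{Kon20b} also rest on a goal function given in advance. The methods of \cite{NS11} need no potential, but they require strong monotonicity and slow variation of the feasible set. It is not clear from these results what the market really needs.

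In this paper, we ask {\em which price mappings make an equilibrium attainable, whatever the number of agents and whatever their local capacity bounds}. We take box-shaped local sets, the case in which the process of \cite{Kon20} splits into single commodity markets. To our knowledge this question has not been considered.

For regular price mappings we give a complete answer. There must exist increasing functions $\varphi_1,\dots,\varphi_n$, one for each commodity, such that
$$
z\mapsto\big(\varphi_1(q_1(z)),\dots,\varphi_n(q_n(z))\big)
$$
is a gradient for the price mapping $q$ of every agent. We call these functions absolute price scales, by analogy with absolute temperature. Thus a potential for the quoted prices is not necessary, and strong monotonicity is not sufficient. The main part of the proof is necessity, where an arbitrarily small violation of the condition is converted into a finite market that can never settle. We also show that markets of a fixed size behave differently: there convergence survives all small smooth perturbations of non-degenerate prices that have scales.

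The paper is organized as follows. Section \ref{sc:2} describes the model, and Section \ref{sc:3} states the criterion. Necessity is proved in Sections \ref{sc:4} and \ref{sc:5}, and sufficiency in Section \ref{sc:6}. Section \ref{sc:7} treats markets of a fixed size. Section \ref{sc:8} compares the results with earlier work, and Section \ref{sc:9} concludes.

\section{Basic preliminaries}\label{sc:2}

There are $n\geq2$ commodities. An agent with volume vector $z\in\mathbb{R}^n$ has sold $z_j$ units of commodity $j$, where negative values mean purchases, and quotes the prices $q(z)$. We call the mapping $q$ the {\em type} of the agent.

\medskip
{\bf (A1)} {\em $\mathcal{P}$ is a nonempty family of continuous mappings $q:\Omega_q\to\mathbb{R}^n$, where each $\Omega_q\subseteq\mathbb{R}^n$ is open and convex and contains zero.}
\medskip

A {\em market over $\mathcal{P}$} consists of $m\geq2$ agents with types $p^i\in\mathcal{P}$, repetitions being allowed, and compact boxes $\tilde Y_i\subset\Omega_{p^i}$. We set $\tilde Y=\prod_i\tilde Y_i$ and $p(x)=(p^i(x^i))_{i=1}^m$, and suppose that the set of states
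$$
\tilde D=\Big\{x\in\tilde Y \ \Big|\ \sum_i x^i=\mathbf{0}\Big\}
$$
is nonempty. At a state $x$, local capacity bounds define the sets
$$
Y_i(x)=\prod_{j=1}^n[\alpha_{ij}(x),\beta_{ij}(x)],\qquad
D(x)=\Big\{y\in\prod_iY_i(x)\ \Big|\ \sum_iy^i=\mathbf{0}\Big\}.
$$
The bounds are {\em admissible} if $x^i\in Y_i(x)\subseteq\tilde Y_i$ for all $i$ and $x\in\tilde D$, and $D$ is lower semicontinuous on $\tilde D$. These are conditions (C1$'$) and (C3) of \cite{Kon20} on balanced states. The bounds extend to $\tilde Y$ by projection onto $\tilde D$. A state $x$ is an {\em equilibrium} if it solves the QVI
\begin{equation}\label{eq:2.1}
\langle p(x),y-x\rangle\geq0\quad\forall y\in D(x).
\end{equation}

\begin{definition}
{\em A sequence of states is a {\em feasible trajectory} if $x^{(k+1)}\in D(x^{(k)})$ for all $k$. A state is {\em attainable} from $x^{(0)}$ if it lies in the closure of the union of all feasible trajectories starting at $x^{(0)}$.}
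\end{definition}

The moves need not be profitable, and they may be chosen with full knowledge of the market. Hence a failure of attainability defeats every feasible process.

An {\em exchange} is a vector $e\in\mathbb{R}^{nm}$ with entry $1$ at $(i,j)$, entry $-1$ at $(i',j)$ for some $i'\ne i$, and zeros elsewhere. It means that agent $i$ sells commodity $j$ to agent $i'$. Let $E$ be the set of all exchanges. The price gap and the capacity of $e$ are
$$
g_e(x)=-\langle p(x),e\rangle,\qquad
\gamma_e(x)=\min\{\beta_{ij}(x)-x_{ij},\ x_{i'j}-\alpha_{i'j}(x)\}.
$$

\begin{proposition}\label{pro:basic}
(a) For admissible bounds, the functions $\gamma_e$ are lower semicontinuous, and $x$ is an equilibrium if and only if $\gamma_e(x)g_e(x)\leq0$ for all $e\in E$.

(b) Continuous bounds with $x^i\in Y_i(x)\subseteq\tilde Y_i$ are admissible.
\end{proposition}
{\bf Proof.} (a) We have $x+\gamma_e(x)e\in D(x)$, so (\ref{eq:2.1}) implies the inequalities. Conversely, let $y\in D(x)$. Pairing the positive and negative entries of $y-x$ in each commodity represents $y-x$ as a nonnegative combination of exchanges with $\gamma_e(x)>0$. Hence the inequalities imply (\ref{eq:2.1}).

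If $x^{(k)}\to x$, choose $y^{(k)}\in D(x^{(k)})$ tending to $x+\gamma_e(x)e$. Then
$$
\gamma_e(x^{(k)})\geq\min\{y^{(k)}_{ij}-x^{(k)}_{ij},\ x^{(k)}_{i'j}-y^{(k)}_{i'j}\}\to\gamma_e(x).
$$

(b) If $y\in D(x)$ and $0<t<1$, then $x'+t(y-x)\in D(x')$ for all states $x'$ near $x$. \QED

So only comparisons between prices of the same commodity matter. In particular, we may allow negative prices, since replacing every price by its exponential changes no comparison.

An {\em exchange path} is a polygonal path $x(t)$, $0\leq t\leq T$, in $\tilde D$ with finitely many pieces, on each of which the velocity is some $e\in E$. The number $T$ is its {\em volume}. The path is {\em voluntary} if $g_e\geq0$ along each piece with velocity $e$. It is a {\em profitable cycle} if $T>0$, $x(T)=x(0)$, and $g_e>0$ along each piece, including its endpoints.

\section{A criterion for attainability}\label{sc:3}

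Let $\Lambda_j=\bigcup_{q\in\mathcal{P}}q_j(\Omega_q)$ be the set of possible prices of commodity $j$.

\begin{definition}
{\em Strictly increasing functions $\varphi_j:\Lambda_j\to\mathbb{R}$, $j=1,\dots,n$, are {\em absolute scales} for $\mathcal{P}$ if for every $q\in\mathcal{P}$ there is $u_q\in C^1(\Omega_q)$ with $\partial_ju_q(z)=\varphi_j(q_j(z))$ for all $j$ and $z$.}
\end{definition}

We use the following regularity assumption.

\medskip
{\bf (A2)} {\em The sets $\Lambda_j$ are intervals. Each $q\in\mathcal{P}$ is continuously differentiable, and each Jacobian $q'(z)$ is irreducible and has nonzero principal minors of order two.}
\medskip

Irreducibility means that the volume of any commodity affects the price of any other, directly or through further commodities. No monotonicity is assumed.

\begin{theorem}\label{thm:main}
Let {\bf (A1)} and {\bf (A2)} hold. The following are equivalent.

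(a) In every market over $\mathcal{P}$ with admissible bounds, some equilibrium is attainable from each state.

(b) No market over $\mathcal{P}$ has a profitable cycle.

(c) The family $\mathcal{P}$ has absolute scales.

(d) There are continuous weights $w_j:\Lambda_j\to(0,\infty)$ such that
\begin{equation}\label{eq:3.1}
w_j(q_j(z))\,\partial_kq_j(z)=w_k(q_k(z))\,\partial_jq_k(z)
\end{equation}
for all $q\in\mathcal{P}$, $z\in\Omega_q$ and $j\neq k$.

The weights are unique up to a common constant factor. If they do not exist, then (a) fails for Lipschitz continuous bounds.
\end{theorem}

The proof is completed in Section \ref{sc:6}. We first illustrate the criterion with linear types $q(z)=Az$, where $A$ is one of the matrices
$$
A_1=\begin{pmatrix}1&3\\ 1/4&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}3&1\\ 2&3\end{pmatrix},\qquad
A_3=\begin{pmatrix}3&2\\ 1&3\end{pmatrix}.
$$
The first type is neither monotone nor a gradient, but it has the weights $(1,12)$. Hence equilibria are attainable in all its markets. The other two types are strongly monotone and have the weights $(2,1)$ and $(1,2)$, so each is safe on its own. By uniqueness they have no common weights. Thus merging two such populations can make all equilibria unattainable.

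For nonlinear types, (\ref{eq:3.1}) also links different points. Take a single type with $n=2$ that maps its domain diffeomorphically onto a rectangle, and express $\rho=\partial_1q_2/\partial_2q_1$ in terms of the prices. Then (d) means that $\rho>0$ and
$$
\rho(c_1,c_2)\,\rho(c_1',c_2')=\rho(c_1,c_2')\,\rho(c_1',c_2)
$$
for all price levels.

Neither condition on the Jacobian can be omitted. The types $q(z)=(z_1,z_1+z_2)$ and $q(z)=(f(z),f(z))$, where $f(z)=z_1+\exp z_2$, each violate just one of them. Both fail (d) and yet satisfy (b). For the first type, $\sum_i(p^i_1)^2$ falls in profitable exchanges of commodity 1 and is unchanged by those of commodity 2. A cycle could therefore involve only commodity 2, and then $\sum_i(p^i_2)^2$ would fall along it. For the second type, consider the highest price ever quoted by an agent who trades in a cycle. This price is reached at the end of a sale, at which moment the buyer must quote a still higher one.

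\section{Construction of profitable cycles}\label{sc:4}

We define a directed graph whose nodes are the pairs $(j,c)$ with $c\in\Lambda_j$. Whenever $j\neq k$ and $\partial_kq_j(z)\neq0$, the quadruple $a=(q,z,k,j)$ is an arc from $(k,q_k(z))$ to $(j,q_j(z))$, with the label
$$
\rho(a)=\partial_jq_k(z)/\partial_kq_j(z).
$$
Set $[t]_+=\max\{t,0\}$. A closed directed walk $a_1,\dots,a_r$ is {\em gaining} if $\prod_l[\rho(a_l)]_+<1$.

\begin{proposition}\label{pro:weights}
Let {\bf (A1)} and {\bf (A2)} hold. If there is no gaining walk, then the weights in Theorem \ref{thm:main}(d) exist. Whenever they exist, they are unique up to a common factor.
\end{proposition}
{\bf Proof.} By irreducibility, each arc lies on a closed walk, so all the labels are positive. Therefore each arc has a reverse arc with the reciprocal label, and $\partial_kq_j$ and $\partial_jq_k$ vanish at the same points. Reversing a closed walk shows that the product of its labels equals one.

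Give weight one to a selected node of each connected component, and extend the weights along arcs by multiplying by the labels. This defines positive numbers $w_j(c)$ that satisfy (\ref{eq:3.1}).

Let $c=q_j(z)$, and take $k\neq j$ with $\partial_kq_j(z)\neq0$. Since the $(j,k)$ principal minor is nonzero, there is a continuous curve $z(c')$ through $z$, defined for $c'$ near $c$, on which $q_j=c'$ and $q_k=q_k(z)$. Then
$$
w_j(c')=\rho(q,z(c'),k,j)\,w_k(q_k(z)),
$$
so $w_j$ is continuous. The same formula shows that the ratio of two systems of weights is locally constant, and hence constant, on each interval $\Lambda_j$. By irreducibility the constant does not depend on $j$. \QED

A {\em loop} of type $q$ is an oriented simple closed polygon in the interior of a compact box in $\Omega_q$, divided into edges parallel to the coordinate axes. An edge is a {\em sale} or a {\em purchase} of commodity $j$ according as $z_j$ increases or decreases along it. The {\em quote} of a sale is the maximum of $q_j$ on it, and the quote of a purchase is the minimum.

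A nonempty finite list of loops, with repetitions allowed, is {\em matched} if all its edges have equal length and can be divided into pairs, each consisting of a sale and a purchase of the same commodity in which the purchase has the strictly higher quote.

\begin{proposition}\label{pro:loops}
Let {\bf (A1)} and {\bf (A2)} hold. If there is a gaining walk, then there is a matched list of loops.
\end{proposition}
{\bf Proof.} Let $a_1,\dots,a_r$ be the walk, with indices taken modulo $r$. Choose $\rho'_l>[\rho(a_l)]_+$ such that $\prod_l\rho'_l=\sigma^r$ for some $\sigma\in(0,1)$. Each arc will give a loop that has a surplus in the commodity at its head and possibly a deficit in the commodity at its tail. We then cover each deficit by the preceding surplus.

{\em Step 1: The ellipse of an arc.} Fix an arc $(q,z,k,j)$ with label $\rho$. Let $A$ be the $(j,k)$ principal block of $q'(z)$, and let $M=A^{-1}$. Then $M_{jk}\neq0$ and $M_{kj}=\rho M_{jk}$. Set $\mu=|M_{jk}|$ and $\varsigma={\rm sign}\,M_{jk}$. In the $(j,k)$ coordinate plane take the ellipse
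$$
\zeta(s)=M\pi(s),\qquad \pi(s)=(\pi_j(s),\pi_k(s))=(\cos s,\,-\varsigma\sigma\sin s).
$$
Thus $\pi(s)$ is the linearized price change. With $t=s+\varsigma\frac{\pi}{2}$ we have
$$
\zeta_j=M_{jj}\cos s-\mu\sigma\sin s,\qquad
\pi_k=\sigma\cos t,\qquad \zeta_k=M_{kk}\sigma\cos t+\rho\mu\sin t.
$$
Let $S_j$ and $B_j$ be the images under $\pi_j$ of the measures $[\dot\zeta_j]_+ds$ and $[-\dot\zeta_j]_+ds$. They record the prices of sales and purchases during one turn. Define $S_k$ and $B_k$ similarly. These measures have no atoms. Integrating $-\dot\zeta_j$ over $\{\pi_j>c\}$ and $-\dot\zeta_k$ over $\{\pi_k>c\}$ gives, for $|c|<1$,
\begin{equation}\label{eq:4.1}
\begin{aligned}
(B_j-S_j)((c,\infty))&=2\mu\sigma\sqrt{1-c^2},\\
(B_k-S_k)((c,\infty))&=-2\rho\mu\sqrt{[1-c^2/\sigma^2]_+}\ \geq\ -2[\rho]_+\mu\sqrt{1-c^2}.
\end{aligned}
\end{equation}
Moreover, $\dot\zeta_j<0$ where $\pi_j=1$, and $\dot\zeta_j>0$ where $\pi_j=-1$. Hence there is $\kappa\in(\sigma,1)$, common to all arcs of the walk, such that
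\begin{equation}\label{eq:4.2}
\pi_j\leq\kappa\ \mbox{ if }\ \dot\zeta_j\geq0,\qquad
\pi_j\geq-\kappa\ \mbox{ if }\ \dot\zeta_j\leq0,\qquad |\pi_k|\leq\kappa.
\end{equation}

{\em Step 2: Multiplicities.} Let $\mu_l$ be the value of $\mu$ for $a_l$. The cyclic system $\sigma\nu_l\mu_l=\rho'_{l+1}\nu_{l+1}\mu_{l+1}$ has a positive solution. By rational approximation and scaling we obtain positive integers $\nu_l$ with
$$
\sigma\nu_l\mu_l>[\rho(a_{l+1})]_+\nu_{l+1}\mu_{l+1}\quad\mbox{for all } l.
$$
Let $(j,c_l)$ be the head of $a_l$, which is also the tail of $a_{l+1}$. Let $S$ be the sum of the sale measures of commodity $j$ for these two arcs, taken $\nu_l$ and $\nu_{l+1}$ times. Let $B$ be the corresponding sum for purchases. By (\ref{eq:4.1}),
\begin{equation}\label{eq:4.3}
B((c,\infty))>S([c,\infty))\quad\mbox{for all } c\in[-\kappa,\kappa].
\end{equation}

{\em Step 3: Discretization.} For each arc, take the union of the squares of the grid with mesh $h$ that meet the interior of its ellipse. These squares are connected through sides and form one block in each row and column. So the boundary $\Gamma_h$ of the union is a simple closed polygon, which we orient like the ellipse. Each row or column that it occupies contains exactly one sale and one purchase of the corresponding commodity. Each of these edges lies within $\sqrt2h$ of a point, in the same row or column, of the closed half of the ellipse traversed in the same sense.

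For the arc $a_l=(q,z,k,j)$ put $\nu_l$ copies of $z+h\Gamma_h$ in the list. For small $h$ these are loops of type $q$, and all their edges have length $h^2$.

Fix $l$ and consider the edges of commodity $j$ in the loops of $a_l$ and $a_{l+1}$. As $l$ varies, these groups partition all the edges. Each group has equally many sales and purchases. Replace each quote $c$ in the group by $(c-c_l)/h$, and let $S_h$ and $B_h$ place mass $h$ at each rescaled sale and purchase quote, respectively.

We have $(q(z+h\zeta)-q(z))/h\to q'(z)\zeta$ uniformly for bounded $\zeta$. So the integrals of a continuous function against $S_h$ and $B_h$ are, up to $o(1)$, Riemann sums for its integrals against $S$ and $B$. Since $S$ and $B$ have no atoms, the distribution functions converge uniformly as $h\to0$. By (\ref{eq:4.2}), the rescaled sale quotes are at most $\kappa+o(1)$, and the rescaled purchase quotes are at least $-\kappa-o(1)$.

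Sort the sales and the purchases by decreasing quotes and pair them in this order. Suppose that, along a sequence $h\to0$, some sale has a rescaled quote $b_h$ not less than that of its partner. Then $S_h([b_h,\infty))>B_h((b_h,\infty))$ and $|b_h|\leq\kappa+o(1)$. Any limit point of $b_h$ contradicts (\ref{eq:4.3}). Hence the list is matched for small $h$. \QED

\begin{proposition}\label{pro:cycle}
Let {\bf (A1)} hold, and suppose there is a matched list of loops. Then some market over $\mathcal{P}$ has a profitable cycle that is a simple closed polygon in the interior of $\tilde Y$, has at least four pieces, and involves different commodities in any two cyclically consecutive pieces.
\end{proposition}
{\bf Proof.} Let $L\geq4$ be the largest number of edges in a loop. Give each loop a periodic schedule of $L$ rounds: its edges in order, followed by idle rounds if necessary. Put $L$ agents of the corresponding type on the loop, one for each cyclic shift of the schedule. As their box $\tilde Y_i$ take the box from the definition of a loop.

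In each round every edge is assigned to exactly one agent, and every agent has at most one edge. Thus the matching divides the working agents into disjoint seller--buyer pairs. Prices depend only on the agent's own volumes, so each of these exchanges has a positive price gap throughout, whatever the progress of the others. After $L$ rounds the initial state is restored.

The total volume vector $b$ of these agents is constant. If $b\neq\mathbf{0}$, add $m'$ passive agents with volumes $-b/m'$ and small boxes around this point. By (A1) this is possible for large $m'$.

At least two commodities are traded in each round. Fix one of them, $j_0$. Cut the exchanges of the round into parts so that exactly half of the parts involve $j_0$. Execute these parts and the others alternately, starting with $j_0$. Then consecutive pieces involve different commodities, also between rounds.

It remains to check simplicity. Within a round no state is repeated, since each agent moves monotonically along one edge. If a state belongs to two rounds, the position of an agent on a longest loop shows that they are consecutive. The sets traversed by any agent in two consecutive rounds meet only at its position between them. Hence the state is the junction of the two rounds. \QED

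\section{Capacity bounds without attainable equilibria}\label{sc:5}

A cycle does not yet disprove attainability. We cannot simply allow one exchange at a time, because lower semicontinuity forces each exchange to open before the preceding one is finished. The unfinished amounts could then accumulate. The bounds below damp them.

\begin{proposition}\label{pro:trap}
Suppose a market has a cycle as in Proposition \ref{pro:cycle}. Then there are Lipschitz continuous admissible bounds and a nonempty compact set $K\subseteq\tilde D$ such that $K$ contains no equilibrium and $D(x)\subseteq K$ for all $x\in K$.
\end{proposition}
{\bf Proof.} Index the vertices periodically, so that $v_{l+1}=v_l+t_le_l$ with $t_l>0$ and $e_l\in E$. Note that $\|e_l\|^2=2$ and $\langle e_l,e_{l+1}\rangle=0$. Set
$$
d_l(x)={\rm dist}(x,[v_l,v_{l+1}]),\qquad s_l(x)=\tfrac12\langle v_{l+1}-x,e_l\rangle.
$$
The number $s_l(x)$ is the unfinished amount of the $l$-th exchange. Choose $\delta>0$ so that non-adjacent pieces are more than $4\delta$ apart, and so that $d_l(x)\leq2\delta$ implies $x\in\tilde Y$ and $g_{e_l}(x)>0$. The neighbours of a piece are non-adjacent, hence $t_l>2\delta$.

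{\em Step 1: Error sets.} Let $Q_l\xi=\xi-\frac12\langle\xi,e_l\rangle e_l$. A product of these orthogonal projections over a full period preserves the norm of $\xi$ only if $\xi$ is orthogonal to all $e_l$. So it is a strict contraction on the span of the $e_l$. For $\eta>0$ the series
$$
\Xi_l=-[0,\eta]e_{l-1}-Q_{l-1}[0,\eta]e_{l-2}-Q_{l-1}Q_{l-2}[0,\eta]e_{l-3}-\cdots
$$
therefore defines a periodic sequence of compact subsets of this span, and
\begin{equation}\label{eq:5.1}
\Xi_{l+1}=Q_l\Xi_l-[0,\eta]e_l.
\end{equation}
These sets are proportional to $\eta$. Fix $\eta\leq\delta$ so that all their elements have norm at most $\delta$.

{\em Step 2: The bounds.} Define open subsets of $\mathbb{R}^{nm}$ by
$$
O_l=\{d_l<2\delta\}\cap\{s_l>0\}\cap\big(\{s_{l-1}<\eta\}\cup\{d_{l-1}>\delta\}\big),
$$
and set $\tau_l(x)=\frac12{\rm dist}(x,\mathbb{R}^{nm}\setminus O_l)$. For $x\in O_l$ we have $0<\tau_l(x)\leq s_l(x)$, since $x+s_l(x)e_l\notin O_l$. Also $x+\tau_l(x)e_l\in O_l\subseteq\tilde Y$. With sums over one period, put
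$$
\alpha(x)=x-\sum_l\tau_l(x)[-e_l]_+,\qquad
\beta(x)=x+\sum_l\tau_l(x)[e_l]_+.
$$
A point belongs to at most two of the sets $O_l$. If there are two, their indices are consecutive, so their exchanges involve different commodities. Hence these Lipschitz bounds are admissible by Proposition \ref{pro:basic}(b), and
\begin{equation}\label{eq:5.2}
D(x)=x+\sum_l[0,\tau_l(x)]e_l.
\end{equation}

{\em Step 3: The invariant set.} Let $K=\bigcup_lK_l$, where
$$
K_l=\{x=v_l+\xi+te_l\ |\ \xi\in\Xi_l,\ t\geq0,\ s_l(x)\geq0\}.
$$
For such a point,
\begin{equation}\label{eq:5.3}
s_l(x)=t_l-t-\tfrac12\langle\xi,e_l\rangle,\qquad
x=v_{l+1}+Q_l\xi-s_l(x)e_l.
\end{equation}
We have $d_l(x)\leq\delta$. This is clear if $t\leq t_l$, and otherwise $x-v_{l+1}$ lies between $\xi$ and $Q_l\xi$. Thus $K$ is a nonempty compact subset of $\tilde D$.

Every $x\in K$ belongs to some $K_l$ with $s_l(x)>\eta$. Indeed, if $x\in K_l$ and $s_l(x)\leq\eta$, then (\ref{eq:5.1}) and (\ref{eq:5.3}) give $x\in v_{l+1}+\Xi_{l+1}$. Consequently $s_{l+1}(x)\geq t_{l+1}-\delta>\eta$ and $x\in K_{l+1}$.

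Take such an index $l$. Then $x\notin O_{l+1}$, and the pieces not adjacent to the $l$-th one are more than $3\delta$ away from $x$. So only $\tau_{l-1}(x)$ and $\tau_l(x)$ can be positive. By (\ref{eq:5.1}),
$$
x=v_l+Q_{l-1}\xi'-\theta e_{l-1}+te_l,\qquad \xi'\in\Xi_{l-1},\quad \theta\in[0,\eta],
$$
and orthogonality gives $\theta=s_{l-1}(x)$. A move in (\ref{eq:5.2}) reduces $\theta$ by at most $s_{l-1}(x)$ and increases $t$ by at most $s_l(x)$. The first change does not affect $s_l$. Hence $D(x)\subseteq K_l$.

Finally, if $x\notin O_l$, then $s_{l-1}(x)=\eta>0$ and $d_{l-1}(x)\leq\delta$. Since $d_{l-2}(x)>3\delta$, we obtain $x\in O_{l-1}$. In either case some exchange has positive capacity and a positive price gap at $x$, so $x$ is not an equilibrium. \QED

We can also widen every interval $[\alpha_{ij}(x),\beta_{ij}(x)]$ by ${\rm dist}(x,K)$ at both ends, within the total bounds. Nothing changes on $K$, while outside $K$ the set $D(x)$ becomes a neighbourhood of $x$ in $\tilde D$. The equilibria are then exactly the solutions of the usual variational inequality on $\tilde D$. For strictly monotone types, the resulting market has a unique equilibrium, and it is unattainable from $K$.

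\section{Convergence of bilateral exchanges}\label{sc:6}

In the following process, two agents trade until their capacity is exhausted or further trade would be unprofitable. It uses neither scales nor total bounds.

\medskip
\noindent{\bf Method (BEM).}\\
{\em Initialization:} Take $x^{(0)}\in\tilde D$ and set $k=0$.

{\em Step 1:} Select an exchange $e\in E$.

{\em Step 2:} If $g_e(x^{(k)})\leq0$, set $\theta_k=0$. Otherwise take the largest $\theta_k\in[0,\gamma_e(x^{(k)})]$ such that $g_e\geq0$ on $[x^{(k)},x^{(k)}+\theta_ke]$. Set $x^{(k+1)}=x^{(k)}+\theta_ke$, increase $k$ by one and return to Step 1.
\medskip

The selection is {\em greedy} if it always maximizes $\gamma_e(x^{(k)})g_e(x^{(k)})$. It is {\em fair} if each exchange is selected infinitely often. Under any selection the trajectory is feasible, and its finite parts are voluntary paths.

\begin{theorem}\label{thm:greedy}
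Let {\bf (A1)} hold and let $\mathcal{P}$ have absolute scales. Then, in every market over $\mathcal{P}$ with admissible bounds, all limit points of (BEM) with greedy selection are equilibria.
\end{theorem}
{\bf Proof.} Set $U(x)=\sum_iu_{p^i}(x^i)$. The scales are increasing and common to all agents, so $\langle\nabla U(x),e\rangle$ has the sign of $-g_e(x)$. Hence $U$ does not increase along voluntary paths.

Suppose a subsequence tends to a state $\bar x$ that is not an equilibrium. By Proposition \ref{pro:basic}, the maximal product $\gamma_eg_e$ is eventually bounded away from zero on this subsequence. Passing to a further subsequence, we may assume that the selected exchange $e$ is always the same. Both factors are bounded, so $g_e(\bar x)>0$ and $\gamma_e(x^{(k)})$ is bounded away from zero on the subsequence.

Near $\bar x$ we have $g_e>0$, and $\langle\nabla U,e\rangle$ is at most a negative constant. Therefore $\theta_k$ and the decrease of $U$ are both bounded away from zero for infinitely many $k$. This contradicts the boundedness of $U$ on $\tilde D$. \QED

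The gradient prices of \cite[Section 6]{Kon20} correspond to $\varphi_j(c)=c$. We can now finish the proof of the criterion.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.} If (d) holds, let $\varphi_j$ be a primitive of $w_j$. By (\ref{eq:3.1}), the mapping $(\varphi_j\circ q_j)_j$ has a symmetric Jacobian on the convex set $\Omega_q$. It is therefore a gradient, which gives (c).

If (c) holds, Theorem \ref{thm:greedy} and compactness give (a). Also (b) holds, since $U$ would strictly decrease along a profitable cycle.

If (d) fails, Propositions \ref{pro:weights}--\ref{pro:cycle} yield a profitable cycle, so (b) fails. For the bounds of Proposition \ref{pro:trap}, all states attainable from a point of $K$ lie in $K$, so (a) fails. Uniqueness was proved in Proposition \ref{pro:weights}. \QED

\section{Markets with a fixed number of agents}\label{sc:7}

Arbitrarily small perturbations can destroy the equalities (\ref{eq:3.1}). We now show that a given market tolerates such perturbations. The definitions of Section \ref{sc:2} and Proposition \ref{pro:basic} apply unchanged to any continuous price mapping on $\tilde D$, and here prices may depend on the whole state.

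\begin{proposition}\label{pro:fair}
If the volumes of voluntary paths are uniformly bounded, then (BEM) with fair selection converges to an equilibrium for all admissible bounds.
\end{proposition}
{\bf Proof.} We have $\sum_k\theta_k<\infty$, so $x^{(k)}$ tends to a state $\bar x$. If $\gamma_e(\bar x)g_e(\bar x)>0$, then $\theta_k$ is bounded away from zero at all sufficiently late selections of $e$. This is impossible. \QED

We need a fact about relaxed projections. It belongs to the theory of bounded variation of matrix products \cite{VEB00,GT19}, and we include a proof of the form that we use.

\begin{proposition}\label{pro:norm}
Let $E=-E$ be a finite set of nonzero vectors in a Euclidean space $X$. There is a seminorm $\ell$ on $X$ such that $\ell(y+te)\leq\ell(y)-t$ whenever $e\in E$, $t\geq0$ and $\langle y+te,e\rangle\leq0$.
\end{proposition}
{\bf Proof.} Call such a transition $y\mapsto y+te$ a move of volume $t$. Let $\ell(y)$ be the supremum of the total volumes of finite sequences of moves from $y$. The required inequality is immediate. The moves are the mappings $y\mapsto y-\lambda\langle y,e\rangle e/\|e\|^2$ with $\lambda\in[0,1]$, and their volumes are $\lambda|\langle y,e\rangle|/\|e\|^2$. So $\ell$ is a supremum of seminorms, and it remains to show that it is finite.

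We use induction on the dimension of the span of $E$, the empty case being trivial. Since $\ell(y)$ depends only on the projection of $y$ onto this span, we may assume that $E$ spans $X$.

For a unit vector $\bar y$, the set $E_0=\{e\in E\ |\ \langle\bar y,e\rangle=0\}$ has a smaller span. Let $\ell_0$ be its seminorm. Choose a closed ball $B$ with centre $\bar y$ and radius $2\delta$ on which $|\langle y-\bar y,e\rangle|\leq\frac12|\langle\bar y,e\rangle|$ for all $e\in E\setminus E_0$. During a move in $B$ with $e\notin E_0$ we have $2\langle y,e\rangle\leq\langle\bar y,e\rangle<0$.

It follows that, along all moves in $B$, the function $\ell_0(y)+M\|y\|^2$ decreases at rate at least one if $M$ is large enough, and $\|y\|^2+\|y-\bar y\|^2$ does not increase. A path starting within $\delta$ of $\bar y$ thus has bounded volume until it reaches the boundary of $B$, and by then $\|y\|^2$ has dropped by at least $3\delta^2$.

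Cover the unit sphere by finitely many of these $\delta$-neighbourhoods. By homogeneity there are $C$ and $\vartheta<1$ such that, within volume $C\|y\|$, any path from $y$ either ends or reaches norm at most $\vartheta\|y\|$. Hence $\ell(y)\leq C\|y\|/(1-\vartheta)$. \QED

{\bf (B1)} {\em The sets $\Lambda_j$ are intervals. Each $q\in\mathcal{P}$ is continuously differentiable, and all principal minors of its Jacobians are positive. There are continuous positive weights satisfying (\ref{eq:3.1}).}

\begin{theorem}\label{thm:fixed}
Let {\bf (A1)} and {\bf (B1)} hold, and fix a market over $\mathcal{P}$. There exist $\varepsilon>0$ and $C$ with the following property. Let $p$ be replaced by any $C^1$ mapping $\hat p$ such that
$$
\|\hat p(x)-p(x)\|+\|\hat p'(x)-p'(x)\|\leq\varepsilon\quad\forall x\in\tilde D.
$$
Then every voluntary path has volume at most $C$, and (BEM) with fair selection converges to an equilibrium for all admissible bounds.
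\end{theorem}
{\bf Proof.} Let $\varphi_j$ be primitives of the weights, and let $U$ be as in Theorem \ref{thm:greedy}. The Hessian of $U$ has positive principal minors, so it is positive definite. The intervals $\Lambda_j$ are open because $\partial_jq_j>0$. For small $\varepsilon$, the mapping $F=(\varphi_j\circ\hat p^i_j)_{i,j}$ is therefore defined on $\tilde D$ and is arbitrarily close there to $\nabla U$, together with its derivative. A piece with velocity $e$ is voluntary exactly when $\langle F,e\rangle\leq0$ on it. For small $\varepsilon$ we have $\langle F'e,e\rangle>0$, so this inequality is strict except possibly at the end of the piece.

Fix $\bar x\in\tilde D$ and set $H=\nabla^2U(\bar x)$. Let $\ell$ be the seminorm of Proposition \ref{pro:norm} for the scalar product $\langle H\cdot,\cdot\rangle$. Along a voluntary piece, $y=H^{-1}F(x)$ has velocity $H^{-1}F'(x)e$, and the right derivative of $\ell(y)$ is at most
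$$
-1+\ell(H^{-1}F'(x)e-e).
$$
This is at most $-1/2$ if $x$ is in a small closed ball $B$ centred at $\bar x$ and $\varepsilon$ is small. So voluntary paths in $B$ have volume at most a number $\bar C$ independent of $\hat p$.

Shrink $B$ so that $\langle2\nabla U(x)-\nabla U(\bar x),e\rangle\leq0$ on $B$ whenever $\langle\nabla U(\bar x),e\rangle<0$. Set
$$
G(x)=U(x)-U(\bar x)-\langle\nabla U(\bar x),x-\bar x\rangle,\qquad
\varepsilon_1=\max_{x\in\tilde D,\ e\in E}|\langle F(x)-\nabla U(x),e\rangle|.
$$
Along voluntary paths in $B$ we have
$$
\frac{d}{dt}(U+G)=\langle2\nabla U(x)-\nabla U(\bar x),e\rangle\leq2\varepsilon_1.
$$
For $\langle\nabla U(\bar x),e\rangle<0$ this follows from the choice of $B$, and otherwise from $\langle F,e\rangle\leq0$.

By strict convexity, $G\geq3\omega$ on the boundary of $B$ for some $\omega>0$. Let $B'=\{x\in{\rm int}\,B\ |\ G(x)<\omega\}$, and take $\varepsilon$ so small that $2\varepsilon_1\bar C\leq\omega$. Within volume $\bar C$, a voluntary path starting in $B'$ either ends or reaches the boundary of $B$. In the second case $U$ has dropped by at least $\omega$.

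Finitely many sets $B'$ cover $\tilde D$, and one $\varepsilon$ serves for all of them. Every voluntary path then splits into parts of uniformly bounded volume, each of which except the last lowers $U$ by a fixed amount. Since $U$ is bounded on $\tilde D$, the total volume is uniformly bounded. Proposition \ref{pro:fair} gives convergence. \QED

The next result shows that no bound on the number of agents can be inserted in Theorem \ref{thm:main}. It gives the exact order of the critical size for one family.

\begin{proposition}\label{pro:size}
Let $\mathcal{P}$ consist of the strongly monotone type $q(z)=(z_1+az_2,\ z_2-az_1)$ on $\mathbb{R}^2$, where $a>0$. Let $m(a)$ be the least number of agents for which attainability can fail. Then
$$
1/a+1\leq m(a)\leq4/a+4.
$$
\end{proposition}
{\bf Proof.} Set $V_j=\sum_{i<i'}|p^i_j-p^{i'}_j|$. In a voluntary exchange of commodity $j$, the two prices of $j$ approach each other, each with unit speed. The sum of their distances to any third price does not increase, so $V_j$ falls at rate at least $2$. The two prices of the other commodity move with speed $a$, so its sum grows at rate at most $2a(m-1)$. If $a(m-1)<1$, then $V_1+V_2$ falls at a fixed positive rate, and Proposition \ref{pro:fair} applies.

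For the upper bound, take the square with centre zero and side $s=\lfloor1/a\rfloor+1$. Orient it counterclockwise and divide it into unit edges. Pair each sale with the opposite purchase. The purchase quote exceeds the sale quote by $as-1>0$, so this single loop is matched. The construction in Proposition \ref{pro:cycle} uses $4s$ agents, whose volumes sum to zero by symmetry. Now apply Proposition \ref{pro:trap}. \QED

\section{Relationships with some earlier results}\label{sc:8}

The closest results are the sufficient conditions of Konnov \cite{Kon20,Kon16,Kon20b}. The problem of finding a feasible trajectory from a given state is posed in \cite{Kon20b}. The pairwise optimality test in Proposition \ref{pro:basic} and the use of bilateral exchanges follow \cite{Kon16}; for bilateral trade between utility maximizers see \cite{Fel73}. For box-shaped local sets, Theorem \ref{thm:greedy} enlarges the class of prices treated in \cite{Kon20}, and Theorem \ref{thm:main} shows that under (A2) no feasible process can cover more for markets of all sizes. The convergence theorem of \cite{Kon20} also allows general convex local sets, which we do not treat. Trading dynamics and reachability in other market models are studied in \cite{FGLT26,HWW26}.

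The link between absence of cycles and potentials is classical. Hurwicz and Richter \cite{HR79} proved that Ville's no-cycle axiom for one consumer is equivalent to the Slutsky symmetry conditions. For games, see Monderer and Shapley \cite{MS96} and Milchtaich \cite{Mil26}. Ewerhart \cite{Ewe20} derived necessary conditions on cross derivatives at an equilibrium of a smooth ordinal potential game. These results concern a single consumer or game. In our setting, Theorem \ref{thm:fixed} shows that acyclicity of a single market need not impose any equality on the derivatives. The equalities (\ref{eq:3.1}) come from replication. In this respect Theorem \ref{thm:main} is closer to \cite{GMW14}, where potentials are shown to be necessary for the existence of equilibria throughout a class of cost sharing games. Here equilibria always exist, and only their attainability is at stake.

The idea behind Section \ref{sc:4} is the Carnot--Kelvin derivation of absolute temperature from coupled cyclic engines. A rigorous general treatment is given by Feinberg and Lavine \cite{FL83}, and an axiomatic version for exchange economies by Chater and MacKay \cite{CM24}. Our market has no external reservoirs and no reversible processes, so the engines have to be built from finitely many agents making strictly profitable trades with each other. The graph argument in Proposition \ref{pro:weights} is that of Kolmogorov's reversibility criterion \cite{Kel79}. Recalibration of a system into an optimizing one is also the subject of Samuelson's area condition \cite{CRS01}.

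\section{Conclusions}\label{sc:9}

For regular price mappings, attainability of equilibria under all local capacity bounds and for all market sizes is equivalent to the existence of absolute price scales. The condition can be checked from first derivatives, and the agents need not know the scales to benefit from them. A non-degenerate market of a fixed size tolerates small violations of the condition, whereas any violation can trap a sufficiently large market.

We have not determined, in general, how fast the tolerance in Theorem \ref{thm:fixed} decreases with the number of agents. A criterion for nonsmooth or set-valued prices also remains to be found.

\end{document}
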